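\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\im}{\mathrm{i}}
\newtheorem{theorem}{\textbf{Theorem}}[section]
\newtheorem{lemma}[theorem]{\textbf{Lemma}}
\newtheorem{definition}[theorem]{\textbf{Definition}}
\newtheorem{remark}[theorem]{Remark}

\title{\LARGE \bf The critical scaling ratio of rigid formations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
It is known that a rigid formation can grow and shrink without a common frame of coordinates if motion parameters are added to the distance-based gradient controller and the gain is large compared with the scaling speed. We study when this gain condition can be removed. For pure scaling with reciprocal parameters, i.e.\ equal at both ends of each edge, we find an exact threshold on the ratio between the largest and the smallest scale. Below it, the shape is locally exponentially stable for every gain and every speed. Above it, a single smooth signal makes the shape unstable for all gains. For such parameters the threshold is finite for generic shapes unless the graph is complete, it equals $5+2\sqrt6$ for the square with one diagonal, and it is $1+\Theta(n^{-2})$ for strips of equilateral triangles with $n=8,12,\dots$ agents. We also construct non-generic planar formations, with bounded degrees and edge lengths, whose threshold is $1+O(1/n)$ for every choice of the parameters, reciprocal or not.
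\end{abstract}

\section{INTRODUCTION}
A team of robots that passes through a gap or sweeps an area must change its size while keeping its shape. Distance-based control is attractive for this task because each agent can work in its own frame of coordinates. Garcia de Marina, Jayawardhana and Cao \cite{source} showed that the gradient controller tracks a time-varying scale $s(t)$ exactly once suitable \emph{motion parameters} are added to the prescribed distances. Their stability theorem asks the gain $c$ to dominate a Lipschitz constant proportional to the scaling speed. Since the added term is an exact feedforward, one may suspect that this condition is an artifact of the proof.

In this paper we show that the answer depends on the ratio $\kappa=\sup s/\inf s$. We consider the local stability of an infinitesimally rigid shape under the unmodified controller of \cite{source}, with no commanded translation or rotation. The parameters are called \emph{reciprocal} if the two agents of each edge push equally, as the scaling parameters in the simulation of \cite{source} do. There are three results.
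\begin{enumerate}
\item[i)] For reciprocal parameters we compute a critical ratio $\kappa^*$ as the first root of a determinant. If $\kappa<\kappa^*$, then no gain condition is needed. If $\kappa>\kappa^*$, then some periodic waveform requires a gain proportional to its frequency, so the order of the condition in \cite{source} is optimal.
\item[ii)] For reciprocal parameters $\kappa^*$ is finite for almost every shape, unless all agents sense each other. For strips of equilateral triangles with $n=8,12,\dots$ agents, $\kappa^*-1$ is of exact order $n^{-2}$. With $100$ agents, no gain copes with all the signals that change the size by six percent.
\item[iii)] There are minimally rigid planar formations, with bounded degrees, bounded edge lengths and separated agents, that a fast sinusoid of relative amplitude $O(1/n)$ destabilizes for every choice of the parameters.
\end{enumerate}

Motion parameters originate in the study of mismatched distances \cite{mou,geo} and were used for translations and rotations in \cite{rot}. Scaling has also been achieved with bearings \cite{zhao}, complex Laplacians \cite{complex} and angles \cite{chen}; our bounds do not concern those controllers. For the distance-based controller the gain conditions in \cite{source,rot} are only sufficient, and we know of no earlier necessary condition or amplitude threshold. The instability found here differs from the parametric resonance of oscillator networks \cite{param}. Our agents have no inertia, the formation is stable at each fixed scale, and all sufficiently high frequencies are unstable.

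Our strategy combines three known ideas. Firstly, we eliminate $\dot s$ by moving with the flow of the feedforward term, as in impulsive and vibrational control \cite{suss,vib}. This leaves a switched system. Secondly, for reciprocal parameters its family of matrices turns out to be closed under transposition. For such families the Euclidean norm is extremal and fast switching is the worst case \cite{pw,glp}. Lastly, we compare different amplitudes by means of positive definite functions, following \cite{bp}.

Section \ref{sec:pre} recalls the controller, and Section \ref{sec:shape} derives the switched system. The exact threshold is obtained in Section \ref{sec:sta} and bounded in Section \ref{sec:lim}. Section \ref{sec:ex} works out the square of \cite{source}.

\section{PRELIMINARIES}\label{sec:pre}
We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $[A,B]=AB-BA$ for the commutator, $A\circ B$ for the entrywise product, and $s^A=e^{(\ln s)A}$ for $s>0$.

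\subsection{Graphs and rigidity theory}
Let $\G=(\mathcal V,\mathcal E)$ be an undirected graph on $n\ge m+1$ agents with positions $p_i\in\R^m$, $m\in\{2,3\}$, and neighbor sets $\N_i$. Let $z_{ij}=p_i-p_j$ and $\hat z_{ij}=z_{ij}/\|z_{ij}\|$. The desired shape is a configuration $q$ that spans $\R^m$ and satisfies $\sum_iq_i=0$. On each edge we assume $d_{ij}=\|q_i-q_j\|>0$ and set
\[
\hat q_{ij}=\frac{q_i-q_j}{d_{ij}},\quad \Pi_{ij}=\hat q_{ij}\hat q_{ij}^T,\quad P_{ij}=I-\Pi_{ij}.
\]
The normalized rigidity matrix is given by $(Rx)_{ij}=\hat q_{ij}^T(x_i-x_j)$. We always assume that $(\G,q)$ is \emph{infinitesimally rigid}, i.e.\ $\ker R$ consists of the infinitesimal translations and rotations. It is \emph{minimally rigid} if, in addition, the rows of $R$ are independent. We put $\Hs=(\ker R)^\perp$, and we denote by $\Z_s$ the set of rotated and translated copies of $sq$.

\subsection{The scaling controller}
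A \emph{signal} is a positive $C^1$ function $s$ on $[0,\infty)$ whose \emph{ratio} $\sup s/\inf s$ is finite. For pure scaling, the closed loop of \cite{source} is
\begin{equation}\label{eq:law}
\dot p_i=\sum_{j\in\N_i}\Big(-c\big(\|z_{ij}\|-s\,d_{ij}\big)+\dot s\,a_{ij}\Big)\hat z_{ij},
\end{equation}
where $c>0$ and the \emph{scaling parameters} $a_{ij}$ produce the dilation about the centroid,
\begin{equation}\label{eq:par}
\sum_{j\in\N_i}a_{ij}\hat q_{ij}=q_i,\qquad i\in\mathcal V .
\end{equation}
Thus $p=s(t)q$ is a solution. In the notation of \cite{source}, our $s$ is $1+s$, and the edge $\mathcal E_k=(i,j)$ has $\mu_k=\dot s\,a_{ij}$ and $\tilde\mu_k=-\dot s\,a_{ji}$.

The parameters are \emph{reciprocal} if $a_{ij}=a_{ji}$. They then keep the centroid fixed even when the shape is distorted, and (\ref{eq:par}) reads $R^Ta=q$. Since $q\in\Hs$, reciprocal parameters always exist, and they are unique for a minimally rigid formation.

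Let $\delta(t)$ be the distance from $p(t)$ to $\Z_{s(t)}$. Near $\Z_s$ it is comparable to the norm of the distance errors. The shape is \emph{stable} if $\sup_{t\ge0}\delta(t)\to0$ as $\delta(0)\to0$, and \emph{unstable} otherwise.

\begin{definition}
The \emph{critical ratio} $\kappa^*$ of $(\G,q,a)$ is the supremum of the numbers $\kappa$ such that the shape is stable for every signal of ratio at most $\kappa$.
\end{definition}

The critical ratio does not depend on $c$, because a change of the time unit multiplies $c$ by a constant and preserves the ratio of a signal. Moreover, (\ref{eq:law}) is preserved when $p$ and $s$ are multiplied by the same positive constant. We may therefore assume that a signal of ratio at most $\kappa$ takes values in $[\kappa^{-1/2},\kappa^{1/2}]$.

\section{Shape dynamics under scaling}\label{sec:shape}
In this section the parameters need not be reciprocal. With $w_{ij}=a_{ij}/d_{ij}$, define $L=R^TR$ and $M$ by
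\begin{align*}
(Lx)_i&=\sum_{j\in\N_i}\Pi_{ij}(x_i-x_j),\\
(Mx)_i&=\sum_{j\in\N_i}w_{ij}P_{ij}(x_i-x_j).
\end{align*}
The matrix $M$ annihilates translations and, by (\ref{eq:par}), fixes the infinitesimal rotations about the origin. Hence $L$ and $M$ act on $\R^{mn}/\ker R$, which we identify with $\Hs$. Their eigenvalues, determinants and matrix inequalities are understood on $\Hs$, where $L\succ0$. We set
\[
L_s=s^{-M}Ls^{M}.
\]

\subsection{Elimination of the scaling speed}
\begin{lemma}\label{lem:nf}
Let $s$ range over a compact interval of $(0,\infty)$. Within a fixed distance of $\Z_s$ there is a shape coordinate $\xi(p,s)\in\Hs$, taking all small values, such that along (\ref{eq:law}) we have $\delta/C\le\|\xi\|\le C\delta$ and
\begin{equation}\label{eq:nf}
\dot\xi=c\big(-L_{s}\xi+r(\xi,s)\big),\qquad\|r(\xi,s)\|\le C\|\xi\|^2 .
\end{equation}
The smooth maps $\xi,r$ and the constant $C$ depend neither on $c$ nor on the signal.
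\end{lemma}
\begin{proof}
Write (\ref{eq:law}) as $\dot p=cY(p,s)+\dot sX(p)$. Both vector fields are equivariant under rigid motions, and
\begin{align*}
Y(sq,s)&=0,&D_pY(sq,s)&=-L,\\
X(sq)&=q,&DX(sq)&=M/s .
\end{align*}
Let $\varphi_s$ be the flow of $X$ over time $s-1$. Then $\varphi_s(q)=sq$, and the variational equation gives $D\varphi_s(q)=s^M$. By equivariance and compactness, $\varphi_s$ maps a uniform neighborhood of $\Z_1$ diffeomorphically onto one of $\Z_s$, and changes the distance to these sets by a bounded factor. The substitution $p=\varphi_s(y)$ cancels the term in $\dot s$:
\[
\dot y=cZ(y,s),\qquad Z(y,s)=D\varphi_s(y)^{-1}Y(\varphi_s(y),s).
\]
Here $Z$ is equivariant, $Z(q,s)=0$ and $D_yZ(q,s)=-L_s$.

Rigid motions act freely and properly near $q$, and $\ker R$ is the tangent space of $\Z_1$ at $q$. So each $y$ near $\Z_1$ is a rotated and translated copy of $q+\xi$ for a unique small $\xi=\psi(y)\in\Hs$. The map $\psi$ is smooth and invariant, and $D\psi(q)$ is the orthogonal projector onto $\Hs$. By invariance, $\dot\xi=cD\psi(q+\xi)Z(q+\xi,s)$, and Taylor's formula gives (\ref{eq:nf}).
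\end{proof}

\subsection{Fast signals}
Every $L_s$ is similar to $L$, but an average of these matrices can have eigenvalues in the left half-plane.

\begin{lemma}\label{lem:avg}
Let $\sigma$ be smooth, positive and $1$-periodic. Suppose that $\bar L=\int_0^1L_{\sigma(\theta)}\,d\theta$ has an eigenvalue with negative real part. Then there is $\omega_0$ such that the shape is unstable for $s=\sigma(\omega t)$ whenever $\omega\ge\omega_0c$. For $s=\sigma(t^2)$ it is unstable for every $c>0$.
\end{lemma}
\begin{proof}
Choose $\alpha>0$ such that $K=-\bar L-\alpha I$ has an eigenvalue with positive real part and none on the imaginary axis. Lyapunov equations on the stable and unstable subspaces of $K$ give a quadratic form $V$, positive somewhere, with $DV(\xi)K\xi\ge\|\xi\|^2$. Equivalently,
\[
-DV(\xi)\bar L\xi\ge2\alpha V(\xi)+\|\xi\|^2 .
\]
Let $\xi_k$ be the state when the argument $\theta$ of $\sigma$ equals $k\ge1$, and let $\varepsilon_k/c$ be the duration of the next cycle. During this cycle $dt/d\theta$ varies by a factor of at most $1+\eta_k$, where $\eta_k=0$ for the first signal and $\eta_k=1/k$ for the second. Put $\vartheta_k=\varepsilon_k+\eta_k+\|\xi_k\|$. For small $\vartheta_k$, integrating (\ref{eq:nf}) gives
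\[
\xi_{k+1}=\xi_k-\varepsilon_k\bar L\xi_k+O(\varepsilon_k\vartheta_k\|\xi_k\|).
\]
Therefore $V(\xi_{k+1})\ge(1+2\alpha\varepsilon_k)V(\xi_k)$ as long as $\vartheta_k$ is below a fixed constant.

For the first signal $\varepsilon_k=c/\omega$, and for the second $\varepsilon_k=c(\sqrt{k+1}-\sqrt k)$. Taking $\omega_0$ large, in both cases $\varepsilon_k+\eta_k$ is below half of that constant from some $k_0$ on, and $\sum_k\varepsilon_k=\infty$. Thus every solution with $V(\xi_{k_0})>0$ leaves a fixed neighborhood of the origin. Such solutions start arbitrarily close to it, since $\xi(0)\mapsto\xi_{k_0}$ is a local diffeomorphism fixing $0$.
\end{proof}

\section{Stability analysis}\label{sec:sta}
In this section the parameters are reciprocal, so $M$ is symmetric and preserves $\Hs$. Define
\begin{align*}
H(h)&=\tfrac12\big(e^{-hM}Le^{hM}+e^{hM}Le^{-hM}\big),\\
\lambda(\kappa)&=\lambda_{\min}\big(H(\tfrac12\ln\kappa)\big).
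\end{align*}
In an orthonormal eigenbasis of $M$, with eigenvalues $\nu_k$,
\begin{equation}\label{eq:cosh}
H(h)_{kl}=L_{kl}\cosh\big(h(\nu_k-\nu_l)\big).
\end{equation}
Recall that a function $g$ is \emph{positive definite} if all the matrices $(g(x_k-x_l))_{kl}$ are positive semidefinite. One example is
\begin{equation}\label{eq:pd}
g(x)=\frac{1+\alpha x^2}{1+\beta x^2},\qquad0\le\alpha\le\beta,
\end{equation}
which is a convex combination of $1$ and the characteristic function of a Laplace distribution. Products and pointwise limits of positive definite functions are positive definite.

\begin{theorem}\label{th:main}
For reciprocal parameters, $\kappa^*$ is the smallest root $\kappa>1$ of
\begin{equation}\label{eq:det}
\det\big(\kappa^ML+L\kappa^M\big)=0,
\end{equation}
and $\kappa^*=\infty$ if there is no root. Moreover:
\begin{enumerate}
\item[i)] If $1\le\kappa<\kappa^*$, then $\lambda(\kappa)>0$. For each $\lambda'\in(0,\lambda(\kappa))$ there are $\rho,C>0$ such that
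\[
\delta(0)\le\rho\quad\Longrightarrow\quad\delta(t)\le Ce^{-c\lambda't}\delta(0)
\]
for every $c>0$ and every signal with values in $[\kappa^{-1/2},\kappa^{1/2}]$.
\item[ii)] If $\kappa>\kappa^*$, then there are a smooth periodic $\sigma$ of ratio $\kappa$ and $\omega_0>0$ such that the shape is unstable for $s=\sigma(\omega t)$ whenever $c\le\omega/\omega_0$, and for $s=\sigma(t^2)$ with any $c>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $0\le\tau\le h$. The product formula
\[
\cosh x=\prod_{k\ge1}\Big(1+\frac{4x^2}{(2k-1)^2\pi^2}\Big)
\]
expresses $\cosh(\tau x)/\cosh(hx)$ as a product of functions (\ref{eq:pd}). By (\ref{eq:cosh}), $H(\tau)=K\circ H(h)$ for some $K\succeq0$ with unit diagonal. For any real $\ell$ we then have $H(\tau)-\ell I=K\circ(H(h)-\ell I)$, and Schur's product theorem shows that $\lambda$ is nonincreasing.

The function $\det H$ is analytic and $H(0)=L\succ0$, so $\lambda$ cannot vanish on an interval. Hence it has at most one zero $\kappa_0>1$, is positive before it, and is negative after it. Put $\kappa_0=\infty$ if there is no zero. For $\kappa=e^{2h}$ we have $2e^{hM}H(h)e^{hM}=\kappa^ML+L\kappa^M$, so $\kappa_0$ is the first root of (\ref{eq:det}). It suffices to prove i) and ii) with $\kappa_0$ in place of $\kappa^*$, since together they give $\kappa^*=\kappa_0$.

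Let $\kappa<\kappa_0$. The symmetric part of $L_s$ is $H(|\ln s|)\succeq\lambda(\kappa)I$. By (\ref{eq:nf}),
\[
\frac12\frac{d}{dt}\|\xi\|^2\le-c\big(\lambda(\kappa)-C\|\xi\|\big)\|\xi\|^2 .
\]
A small ball, independent of $c$ and of the signal, is therefore invariant, and i) follows.

Let $\kappa>\kappa_0$. Take $\sigma$ with values in $[\kappa^{-1/2},\kappa^{1/2}]$ that spends almost half of its period at each endpoint. Then $\bar L$ is as close as we wish to $H(\frac12\ln\kappa)$, which has a negative eigenvalue. Lemma \ref{lem:avg} gives ii).
\end{proof}

\begin{remark}
The signal $\sigma(t^2)$ is smooth, bounded and bounded away from zero. Thus, when $\kappa>\kappa^*$, the bound on $\dot s$ that is implicit in the proof in \cite{source} cannot be dropped.
\end{remark}

\begin{remark}
Instability does not require nearly square waves. Lemma \ref{lem:avg} also applies to $\sigma(\theta)=\exp(b\sin2\pi\theta)$ for every $b>\ln\kappa^*$. Indeed, here $\bar L_{kl}=L_{kl}I_0(b(\nu_k-\nu_l))$, where $I_0(x)=\prod_k(1+x^2/j_k^2)$ and $j_k<k\pi$ are the positive zeros of the Bessel function $J_0$. So $\cosh(bx/2)/I_0(bx)$ is a product of functions (\ref{eq:pd}). If the symmetric matrix $\bar L$ were positive semidefinite, then so would be $H(b/2)$, contradicting $e^b>\kappa^*$.
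\end{remark}

The next lemma estimates $\kappa^*$ without solving (\ref{eq:det}).

\begin{lemma}\label{lem:com}
For reciprocal parameters and all $x,y\in\R^{mn}$,
\begin{equation}\label{eq:com}
|x^T[M,L]y|\le\frac{\pi}{\ln\kappa^*}\|Rx\|\,\|Ry\| ,
\end{equation}
and $\kappa^*=\infty$ if and only if $[M,L]=0$. If $\|RMx\|\le\beta\|Rx\|$ for all $x$, then $\ln\kappa^*\ge\pi/(2\beta)$.
\end{lemma}
\begin{proof}
The matrix $[M,L]$ is skew and vanishes on $\ker R$, so we can work on $\Hs$. Let $0<2h<\ln\kappa^*$ and
\[
U(t)=e^{\im tM}H(h)e^{-\im tM}\succeq0,\qquad\phi(t)=\frac1{2h}\operatorname{sech}\frac{\pi t}{2h}.
\]
Since $\int_\R\phi(t)e^{\im tx}dt=\operatorname{sech}(hx)$, equation (\ref{eq:cosh}) gives $L=\int\phi U$. Hence $\im[M,L]=\int\phi U'=-\int\phi'U$. From $|\phi'|\le\frac\pi{2h}\phi$ we obtain $\pm\im[M,L]\preceq\frac\pi{2h}L$, that is, $\|L^{-1/2}[M,L]L^{-1/2}\|\le\pi/(2h)$. Letting $2h\to\ln\kappa^*$ proves (\ref{eq:com}), and shows that $\kappa^*=\infty$ forces $[M,L]=0$. Conversely, if $[M,L]=0$, then $H\equiv L$.

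For the last claim take $0\ne x\in\Hs$ and $v(t)=Re^{tM}x$. Then $\|\dot v\|\le\beta\|v\|$, so the direction of $v$ turns at a rate of at most $\beta$. Thus $x^TH(h)x=v(-h)^Tv(h)>0$ whenever $2h\beta<\pi/2$.
\end{proof}

\section{Limits on the critical ratio}\label{sec:lim}
\subsection{Generic formations}
For a generic shape, redundant edges do not remove the threshold until every pair of agents is connected.

\begin{theorem}\label{th:gen}
If $\G$ is complete, then the reciprocal parameters $a_{ij}=d_{ij}/n$ give $\kappa^*=\infty$. If $\G$ is not complete, then for all infinitesimally rigid shapes $q$ outside a proper algebraic set, every choice of reciprocal parameters gives $\kappa^*<\infty$.
\end{theorem}
\begin{proof}
In the complete case (\ref{eq:par}) holds and $M=I-L/n$ on $\Hs$, so Lemma \ref{lem:com} applies.

Let $\G$ not be complete. An infinitesimally rigid framework has no cut vertex, so we may assume that $\G-i$ is connected for every $i$. Regard the symmetric weights $w\in\R^{\mathcal E}$ as free variables. The linear map $w\mapsto[M,L]$, with values in the $mn\times mn$ matrices, depends rationally on the differences $q_i-q_j$. It suffices to find one configuration at which it is injective. It is then injective outside a proper algebraic set, and since (\ref{eq:par}) forces $w\ne0$, Lemma \ref{lem:com} gives $\kappa^*<\infty$.

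Take $q_i=(x_i,\varepsilon y_i)$ with distinct $x_i$, and with third coordinate zero if $m=3$. Let $t_{ij}=(y_i-y_j)/(x_i-x_j)$, and let $\Delta_\alpha$ be the Laplacian of $\G$ with edge weights $\alpha$. Grouping by coordinates, the planar parts of $L$ and $M$ are, up to $O(\varepsilon^2)$,
\[
\begin{bmatrix}\Delta_{\mathbf 1}&\varepsilon\Delta_t\\ \varepsilon\Delta_t&0\end{bmatrix}
\quad\text{and}\quad
\begin{bmatrix}0&-\varepsilon\Delta_{w\circ t}\\-\varepsilon\Delta_{w\circ t}&\Delta_w\end{bmatrix}.
\]
As $\varepsilon\to0$, the lower left block of $[M,L]/\varepsilon$ tends to
\[
\Gamma(w)=\Delta_w\Delta_t-\Delta_{w\circ t}\Delta_{\mathbf 1}.
\]
Injectivity is an open condition, so we only need $\Gamma$ to be injective for some $(x,y)$. With $\mathbf e_i$ the standard basis of $\R^n$, row $i$ of $\Gamma(w)$ is
\[
\sum_{k\in\N_i}w_{ik}v_{ik}^T,\qquad v_{ik}=(\Delta_t-t_{ik}\Delta_{\mathbf 1})(\mathbf e_i-\mathbf e_k).
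\]

Fix $i$ and $S\subseteq\N_i$ with $|S|\le n-2$. Put $y_j=x_j$ for $j\ne i$ and $y_i=0$, and let $x_i\to\infty$. The slopes $t$ tend to $0$ on the edges at $i$ and equal $1$ elsewhere. Hence $-v_{ik}$ tends to column $k$ of the Laplacian of $\G-i$, padded with a zero. Any proper subset of the columns of the Laplacian of a connected graph is independent. So the vectors $v_{ik}$, $k\in S$, are independent for some $(x,y)$, and therefore for generic $(x,y)$.

Choose $(x,y)$ that works for all pairs $(i,S)$. If $\Gamma(w)=0$, then every vertex has either $0$ or $n-1$ edges of nonzero weight. If $w\ne0$, one vertex has $n-1$ such edges. Then every vertex has at least one, hence $n-1$, and $\G$ is complete. This contradiction proves that $\Gamma$ is injective.
\end{proof}

\begin{remark}
Among generic minimally rigid formations with reciprocal parameters, only triangles and tetrahedra thus have $\kappa^*=\infty$. Genericity is needed. The regular octahedron has $w\equiv\frac14$, so $4M=\Delta_{\mathbf 1}\otimes I-L$. Here $\Delta_{\mathbf 1}=5I+A-\mathbf 1\mathbf 1^T$, where $A$ is the antipodal permutation. Since $L$ commutes with $A\otimes I$ and annihilates translations, $\kappa^*=\infty$.
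\end{remark}

\subsection{Large planar formations}
From now on $m=2$. For distinct non-adjacent agents $i,j$ and reciprocal parameters, the $(i,j)$ block of $[M,L]$ is
\begin{equation}\label{eq:block}
C_{ij}=\sum_{k\in\N_i\cap\N_j}\big(w_{ik}P_{ik}\Pi_{jk}-w_{jk}\Pi_{ik}P_{jk}\big).
\end{equation}
Taking $x$ and $y$ in (\ref{eq:com}) supported at $i$ and $j$ gives
\begin{equation}\label{eq:loc}
\ln\kappa^*\le\pi\sqrt{\|L_{ii}\|\,\|L_{jj}\|}\,\big/\,\|C_{ij}\| ,
\end{equation}
where $L_{ii}=\sum_{k\in\N_i}\Pi_{ik}$. For such $i,j$, define the \emph{skewness} of a path $i,k,j$ to be $|\sin\angle ikj|$ if $\N_i\cap\N_j=\{k\}$, to be
\[
|\sin\angle ikj|\cdot|\sin^2\angle kil-\sin^2\angle kjl|
\]
if $\N_i\cap\N_j=\{k,l\}$, and to be zero otherwise.

\begin{theorem}\label{th:large}
Suppose that all degrees are at most $D$ and that every edge lies on a path of skewness at least $\eta>0$. Then, for reciprocal parameters,
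\[
\ln\kappa^*\le\frac{\pi D}{\eta}\,\frac{\sum_{ij\in\mathcal E}d_{ij}^2}{\sum_i\|q_i\|^2}.
\]
\end{theorem}
\begin{proof}
Multiplying $R^Ta=q$ by $q^T$ gives $\sum w_{ij}d_{ij}^2=\|q\|^2$. So some edge has $w_{ik}\ge\|q\|^2/\sum d_{ij}^2$. Label its ends so that a path $i,k,j$ has skewness at least $\eta$. By (\ref{eq:loc}), it is enough to show that $\|C_{ij}\|\ge\eta w_{ik}$.

Let $u=\hat q_{ik}$ and $v=\hat q_{jk}$, let $\perp$ denote rotation by $\pi/2$, and put $\chi=v^Tu^\perp=\pm\sin\angle ikj$. The term of $k$ in (\ref{eq:block}) is
\[
\chi\big(w_{ik}u^\perp v^T+w_{jk}\,u(v^\perp)^T\big).
\]
If it is the only term, then $(u^\perp)^TC_{ij}v=\chi w_{ik}$ and we are done. Otherwise let $u'=\hat q_{il}$ and $v'=\hat q_{jl}$ be obtained from $u$ and $v$ by rotations through the angles $A$ and $B$. Put $\alpha=\sin A\cos B$ and $\beta=\cos A\sin B$. The term of $l$ does not contribute to
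\begin{align*}
u'^TC_{ij}v'&=\chi(\alpha w_{ik}+\beta w_{jk}),\\
(u'^\perp)^TC_{ij}v'^\perp&=-\chi(\beta w_{ik}+\alpha w_{jk}).
\end{align*}
Adding $\alpha$ times the first line to $\beta$ times the second gives $\chi w_{ik}(\sin^2A-\sin^2B)$. Since $|\alpha|+|\beta|\le1$, the claim follows.
\end{proof}

If the agents are at least a unit apart, then $\sum_i\|q_i\|^2$ is at least of order $n^2$. For fixed $D$ and $\eta$ and bounded edge lengths, Theorem \ref{th:large} therefore gives $\kappa^*=1+O(1/n)$, and less for elongated shapes. We now find the exact order for the \emph{strip} of unit equilateral triangles,
\begin{equation}\label{eq:strip}
q_i=\tfrac14\big(2i-n-1,\;(-1)^i\sqrt3\big),\qquad1\le i\le n,
\end{equation}
with $n$ even and edges $(i,i+1)$ and $(i,i+2)$. A small generic displacement of period four in $i$ makes Theorem \ref{th:large} applicable with $\eta$ independent of $n$. The regular strip has skewness zero, and we treat it directly.

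\begin{theorem}\label{th:strip}
If $n\ge8$ is a multiple of four, then the strip with its reciprocal parameters satisfies
\[
\frac2{n^2}\le\ln\kappa^*\le\frac{581}{n^2-16}.
\]
\end{theorem}
\begin{proof}
The strip is minimally rigid, and substitution in (\ref{eq:par}) shows that its reciprocal parameters are
\begin{gather*}
a_{2r-1,2r}=\tfrac12,\qquad a_{2r,2r+1}=0,\\
a_{2r-1,2r+1}=a_{2r,2r+2}=r(n-2r)/4 .
\end{gather*}
The largest one is $\bar a=n^2/32$, attained at $r=n/4$. For this $r$ take $i=2r-1$ and $j=2r+2$. Let $\Pi_1,\Pi_2$ be the projectors onto the directions $0$ and $\pi/3$. Then (\ref{eq:block}) gives $C_{ij}=(\frac12-\bar a)[\Pi_1,\Pi_2]$, whose norm is $(\bar a-\frac12)\sqrt3/4$. Every diagonal block of $L$ is at most $\operatorname{diag}(\frac52,\frac32)$. The upper bound follows from (\ref{eq:loc}) and $320\pi/\sqrt3<581$.

For the lower bound, let $f_e(p)=\hat z_{ij}^T(X_i(p)-X_j(p))$ for each edge $e=(i,j)$, with $X$ as in Lemma \ref{lem:nf}. The derivative of $\hat z_{ij}$ at $q$ is orthogonal to $X_i(q)-X_j(q)=q_i-q_j$, so $Df(q)=RM$. On the other hand,
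\[
f_e=2a_e+\sum_{e'}a_{e'}\cos\angle(e,e'),
\]
where $e'$ runs over the at most six other edges meeting $e$. Each angle is a sum of corners of triangles, so $f$ is locally a function of the edge lengths. If $F$ is its Jacobian, then $RM=FR$.

Straight angles contribute nothing to $F$. Every other angle consists of at most two corners and has sine $\sqrt3/2$. A corner has derivative $2/\sqrt3$ with respect to the opposite side, and $-1/\sqrt3$ with respect to each adjacent side. So the absolute row sums of $F$ are at most
\[
6\cdot\bar a\cdot\frac{\sqrt3}2\cdot2\cdot\frac4{\sqrt3}=24\bar a .
\]
The same product bounds the absolute column sums, because an edge lies in at most two triangles, and a corner lies in the non-straight angle of at most six ordered pairs $(e,e')$. Hence $\|F\|\le24\bar a=3n^2/4$, and Lemma \ref{lem:com} gives $\ln\kappa^*\ge2\pi/(3n^2)$.
\end{proof}

\subsection{Arbitrary parameters}
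For a minimally rigid planar formation, (\ref{eq:par}) leaves $2n-6$ free parameters, and one could hope to use them to enlarge $\kappa^*$. We now construct formations for which $\kappa^*$ stays close to $1$ however they are used. An agent with two neighbors has no free parameters. We arrange many such agents so that a combination of their errors is unaffected by all other agents, in analogy with the fixed modes of decentralized control \cite{wd}.

\begin{theorem}\label{th:all}
There are constants $C,\omega_0$ with the following property. For every sufficiently large integer $W$ there is an infinitesimally and minimally rigid planar formation of $n=4W+420$ agents, with degrees and edge lengths at most $C$ and mutual distances at least $1/C$, which is unstable under
\[
s(t)=1+\frac3W\sin\omega t,\qquad\omega\ge\omega_0c,
\]
for every choice of scaling parameters. In particular, $\kappa^*\le(W+3)/(W-3)$ for every choice. The instability persists if the terms $\dot s\,a_{ij}$ in (\ref{eq:law}) are replaced by any continuous $2\pi/\omega$-periodic functions for which $s(t)q$ is a solution.
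\end{theorem}
\begin{proof}
\emph{Step 1: the formation.} Identify $\R^2$ with $\mathbb C$. Choose $\zeta_1,\dots,\zeta_7$ on the open circular arc $\arg((1-\zeta)/\zeta)=\pi/3$, and set
\[
\alpha_k=1-\frac{\zeta_k}W,\qquad\beta_k=1-\frac{1-\zeta_k}{2W}.
\]
For each of the $70$ sets $S\subset\{1,\dots,7\}$ of size three or four, place a \emph{hub} at $q_S=W\prod_{k\in S}\beta_k/\alpha_k$. For each of the $140$ pairs $j=(S,k)$ with $|S|=3$ and $k\notin S$, place an \emph{ear} at $q_j=q_S/\alpha_k$, and join it only to the hubs $S$ and $S'=S\cup\{k\}$. Then
\[
q_j-q_S=\frac{\zeta_k}Wq_j,\qquad q_j-q_{S'}=\frac{1-\zeta_k}{2W}q_j .
\]
So the two edges of every ear have unit directions $u_j$ and $e^{\im\pi/3}u_j$, and
\begin{equation}\label{eq:ear}
q_j=W(q_j-q_S)+2W(q_j-q_{S'}).
\end{equation}

Add the strip (\ref{eq:strip}) with $4W$ agents, and join every hub to its last two agents, whose positions relative to the point $W$ do not depend on $W$. Attach the image of the hubs and ears under $z\mapsto-z$ to the first two agents in the same way. The configuration is centrally symmetric, so its centroid is $0$.

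As $W\to\infty$, the point $q_S-W$ tends to $\sum_{l\in S}(3\zeta_l-1)/2$, and $q_{(S,k)}-W$ tends to this limit plus $\zeta_k$. These are $210$ affine functions of $\zeta$ with distinct nonzero linear parts, and the arc is not contained in a line. We fix a generic $\zeta$, for which the limits are distinct and avoid three lines: the two sides of the strip and the line through its last two agents, all translated by $-W$. For large $W$ the bounds on degrees, lengths and distances follow. Each hub, and then each ear, is attached by two non-parallel edges, which preserves infinitesimal and minimal rigidity.

\emph{Step 2: an autonomous mode.} Consider the equations
\begin{equation}\label{eq:gam}
\sum_{\text{ears }j\in\N_S}\gamma_ju_j=0\quad\text{for each of the $70$ hubs }S
\end{equation}
in $140$ real unknowns $\gamma_j$. Their sums over $|S|=3$ and over $|S|=4$ coincide, so their real rank is at most $138$. Fix a solution $\gamma\ne0$, and define the surjective real-linear map $Tx=\sum_j\gamma_j\bar u_jx_j\in\mathbb C$.

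By (\ref{eq:ear}), if $s(t)q$ is a solution, then every ear uses the weights $w=W$ and $w=2W$ on its two edges. Let $\Pi_1,\Pi_2$ be as in the proof of Theorem \ref{th:strip}, and put
\[
K_r(t)=-c\Pi_r+\frac{\dot s}s\,rW(I-\Pi_r),\qquad r=1,2 .
\]
In the linearization along $s(t)q$, the ear $j=(S,k)$ obeys
\[
\bar u_j\dot x_j=K_1\big(\bar u_j(x_j-x_S)\big)+K_2\big(\bar u_j(x_j-x_{S'})\big).
\]
Multiply by $\gamma_j$ and sum over $j$. The hub terms cancel by (\ref{eq:gam}). Thus, whatever the other agents do, $y=Tx$ satisfies
\begin{equation}\label{eq:y}
\dot y=\big(-cL_0+(\dot s/s)M_0\big)y,
\end{equation}
where $L_0=\Pi_1+\Pi_2$ and $M_0=W(3I-\Pi_1-2\Pi_2)$. The same cancellation gives $TL=L_0T$. Since $L_0$ is invertible, $T$ vanishes on $\ker R$.

\emph{Step 3: instability.} The vectors $(1,\pm1)/\sqrt2$ are eigenvectors of $M_0$, and the eigenvalues differ by $g=\sqrt3W$. In this basis $\tilde y=s^{-M_0}y$ satisfies
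\[
\dot{\tilde y}=-cN(t)\tilde y,\qquad N=\frac14\begin{bmatrix}4+\sqrt3&s^g\\s^{-g}&4-\sqrt3\end{bmatrix}.
\]
The entries of $N$ are bounded uniformly in $W\ge6$. Let $\langle\cdot\rangle$ denote the average over one period. The sine is at least $\frac12$ on a third of the period and at most $-\frac12$ on another third, so
\[
\langle s^g\rangle\langle s^{-g}\rangle\ge\frac19\Big(\frac{2W+3}{2W-3}\Big)^{g}\ge\frac{e^{3\sqrt3}}9>20 .
\]
Therefore $\det\langle N\rangle<(13-20)/16$. With $\varepsilon=2\pi c/\omega$, the monodromy matrix of (\ref{eq:y}) is $\Phi_0=I-\varepsilon\langle N\rangle+O(\varepsilon^2)$, uniformly in $W$. For $\varepsilon$ below an absolute constant, $\det(I-\Phi_0)<0$, and $\Phi_0$ has a real eigenvalue greater than one.

The period map of the nonlinear system is smooth near $q$, fixes $q$ and commutes with rigid motions. It induces a smooth map of the coordinate $\psi(p)\in\Hs$ from the proof of Lemma \ref{lem:nf}. The derivative $\Phi$ of this map satisfies $T\Phi=\Phi_0T$. Since $T$ maps $\Hs$ onto $\mathbb C$, the matrix $\Phi$ has an eigenvalue greater than one, and the shape is unstable by Lyapunov's indirect method.
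\end{proof}

\section{The square formation}\label{sec:ex}
We apply Theorem \ref{th:main} to the formation simulated in \cite{source}, with its spinning motion switched off. The agents are at $(X,Y)\in\{\pm1\}^2$, and the edges are the four sides and the diagonal through $(1,1)$. The parameters are $a=1$ on the sides and $a=0$ on the diagonal, which is the pattern used there. After normalization, the displacement fields
\[
(X,Y),\quad(Y,X),\quad(X,-Y),\quad(XY,0),\quad(0,XY)
\]
form an orthonormal basis of $\Hs$, in which
\[
L=\begin{bmatrix}3&1\\1&1\end{bmatrix}\oplus2I_3,\qquad M=\operatorname{diag}(0,1,0,1,1).
\]
Equation (\ref{eq:det}) becomes $(\kappa+1)^2=12\kappa$, so
\[
\kappa^*=5+2\sqrt6\approx9.9 .
\]
The mechanism is visible in the first block. The feedforward term magnifies a shear error together with the formation and leaves a size error unchanged. The diagonal edge feeds each of these errors into the other. When the formation is small, size error produces shear. When it is large, the magnified shear produces a larger size error.

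For the sinusoid $s=1+b\sin\omega t$ with $0<b<1$, the first block of $\bar L$ has determinant $3-(1-b^2)^{-1/2}$. By Lemma \ref{lem:avg}, every amplitude $b\in(2\sqrt2/3,1)$ is unstable once $\omega/c$ is large enough.

\section{Conclusions}
We have determined how far the gain condition for distance-based scaling can be relaxed when the parameters are reciprocal. It is unnecessary below an explicit ratio of scales, and its linear growth with the frequency is unavoidable above that ratio. The ratio is finite for generic shapes on incomplete graphs and tends to one for long strips. For arbitrary parameters our bound applies to a specially constructed planar family. It remains open whether non-reciprocal parameters can keep the critical ratio of large generic formations away from one.

\end{document}
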